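# BDRS Can Fail Arbitrarily Close to Feasibility, but Only Above a Sharp Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to feasibility a nonconvergent run of the Bregman Douglas–Rachford splitting method (BDRS) can stay. For matrix scaling, the relative errors of all row and column sums can be arbitrarily small at every iteration. This happens for every column marginal $c$ with at least three entries, on an open set of matrices and row marginals, with the all-one auxiliary initialization. The entries of such a run must nevertheless keep changing by a large factor per iteration, and we determine this factor. If $c$ has at least four entries and $c_1,c_2$ are the two smallest, then the threshold, as the errors tend to zero, is exactly $\exp(2/(1-c_1-c_2))$. Over all marginals the threshold is $e^2$. The proofs treat the columns as particles whose friction also produces thrust, and they require no computer verification. Almost feasible counterexamples also exist for doubly stochastic scaling and for optimal transport.

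## 1 The Bregman Douglas–Rachford Splitting Method

The Bregman Douglas–Rachford splitting method (BDRS) of Ma, Xiao and Zhao [8] replaces the resolvents in Douglas–Rachford splitting by Bregman resolvents. With the entropy kernel, it gives a scaling algorithm for the optimal transport problem

$$\min_{X\ge 0}\ \sum_{i,j}C_{ij}X_{ij},\quad\text{s.t. } X\mathbf 1=r,\quad X^\top\mathbf 1=c,\tag{1.1}$$

where $r\in\mathbb R^m_{++}$ and $c\in\mathbb R^n_{++}$ each sum to one. Products, quotients, exponentials and logarithms of vectors are taken entrywise, and $\odot$ is the entrywise product of matrices. Given $\eta>0$, $X^0>0$ and $v^{-1}>0$, put $A^k=X^k\odot(e^{-C_{ij}/\eta})_{ij}$. The iteration is

$$\text{(BDRS-OT)}\qquad u^k=\frac r{A^kv^{k-1}},\qquad v^k=\frac c{(A^k)^\top u^k},\qquad X^{k+1}=\operatorname{diag}(u^k)A^k\operatorname{diag}(v^k).\tag{1.2}$$

The second primal sequence of the splitting is

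$$Y^k=\operatorname{diag}(u^k)A^k\operatorname{diag}(v^{k-1}).\tag{1.3}$$

The matrix $Y^k$ has row sums $r$, and $X^{k+1}$ has column sums $c$. Chin and Schiffer [3] interpret (1.2) as an annealed Sinkhorn iteration with momentum.

## 2 Almost Feasible Runs of BDRS for Matrix Scaling

For $C=0$ and $X^0=M>0$, the iteration becomes

$$\text{(BDRS-MS)}\qquad u^k=\frac r{X^kv^{k-1}},\qquad v^k=\frac c{(X^k)^\top u^k},\qquad X^{k+1}=\operatorname{diag}(u^k)X^k\operatorname{diag}(v^k).\tag{2.1}$$

Its target is the unique diagonal scaling $X^\star$ of $M$ with marginals $r$ and $c$ [9]. We call the sequence generated from $(M,r,c,v^{-1})$ a *run*.

Ma proved convergence when all cross-ratios of $M$ are below $7+4\sqrt3$ [6], and then found a $36\times6$ instance with a six-cycle [7]. Lemley [5] raised the cross-ratio bound to $43$ and proved convergence for $\min\{m,n\}\le2$. He also gave computer-certified attracting cycles in all other shapes except $3\times3$. Hou and Toh [4] proved convergence for (1.1) from a positive feasible start when $\eta$ exceeds a data-dependent bound. Their proof controls the relative marginal errors.

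The cycle in [7] stays far from feasibility: one column sum of $Y^k$ misses its target by a factor above $10^5$. It is natural to ask whether a failure must be visible in the marginals. Absolute errors are a weak test, because they overlook rows and columns of small mass. For instance, the $3\times4$ example in [5] has a column of mass below $10^{-39}$. We therefore use relative quantities:

$$\varepsilon_k=\max_j\left|\log\frac{((Y^k)^\top\mathbf 1)_j}{c_j}\right|,\qquad \sigma_k=\max_{i,j}\left|\log\frac{X^{k+1}_{ij}}{X^k_{ij}}\right|.\tag{2.2}$$

Since $X^{k+1}$ is the column normalization of $Y^k$, every row and column sum of both matrices is within a factor $e^{\varepsilon_k}$ of its target. We call $\varepsilon_\infty=\limsup_k\varepsilon_k$ the *error* of the run and $\sigma_\infty=\limsup_k\sigma_k$ its *speed*.

Throughout, $n\ge3$ and $c_1\le c_2\le\dots\le c_n$. Define

$$\bar c=1-c_1-c_2,\qquad \sigma^\star(c)=\frac2{\bar c}.\tag{2.3}$$

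Let $\Sigma(c,\varepsilon)$ be the infimum of the speeds of nonconvergent runs with column marginal $c$ and error at most $\varepsilon$. Here $m,M,r,v^{-1}$ are arbitrary. In this paper, we prove that there is an absolute constant $C_0$ such that

$$\max\{1,\ \sigma^\star(c)-C_0\sqrt\varepsilon\}\ \le\ \Sigma(c,\varepsilon)\ \le\ \sigma^\star(c)\qquad\text{for all }\varepsilon>0,\tag{2.4}$$

provided that $c_2\le2/5$. This condition is automatic for $n\ge4$, and only the bound involving $C_0$ needs it. For the uniform marginal, the threshold is $2n/(n-2)$ for every $n\ge3$. The upper bound is Theorem 3.5, and the lower bounds are Theorems 4.1 and 4.3. We know of no earlier counterexample with arbitrarily small error in the sense of (2.2), and of no earlier sharp bound on the speed of a failure.

We work with the second-order recurrence of [6, 7] in logarithmic form. For $a,b\in\mathbb R^n$, write

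$$\mathbb Ea=c^\top a,\quad \tilde a=a-(\mathbb Ea)\mathbf 1,\quad \langle a,b\rangle=\mathbb E[ab],\quad\|a\|^2=\mathbb E[a^2],\quad \operatorname{osc}a=\max_ja_j-\min_ja_j.$$

Put $x^0=0$, and for $k\ge0$ let $d^k=x^k-x^{k-1}=\log v^{k-1}$ and $y^k=x^k+d^k$. Since $X^k$ is a row scaling of $M\operatorname{diag}(e^{x^k})$, we have

$$Y^k=\operatorname{diag}\Big(\frac r{Me^{y^k}}\Big)M\operatorname{diag}(e^{y^k}).\tag{2.5}$$

Define

$$f(y)=\sum_ir_i\log(Me^y)_i-c^\top y,\qquad g(y)=\log\Big(\mathbf 1+\frac{\nabla f(y)}c\Big),\qquad g^k=g(y^k).$$

The column sums of $Y^k$ equal $ce^{g^k}$ by (2.5), and they equal $cv^{k-1}/v^k$ by (2.1). Hence $\varepsilon_k=\|g^k\|_\infty$ and

$$d^{k+1}=d^k-g^k,\qquad x^{k+1}=y^k-g^k,\qquad y^{k+1}-y^k=d^{k+1}-g^k.\tag{2.6}$$

The map

$$y\mapsto y-g(y)=\log c-\log M^\top\big(r/(Me^y)\big)\tag{2.7}$$

is the Sinkhorn map in logarithmic coordinates. It is monotone and commutes with the addition of constants, so it is nonexpansive in $\|\cdot\|_\infty$. Finally, let $\varphi(t)=e^t-1-t$. Since $\mathbb Ee^{g^k}=1$,

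$$\kappa_k:=\mathbb Ed^{k+1}-\mathbb Ed^k=-\mathbb Eg^k=\mathbb E\varphi(g^k)\ge0.\tag{2.8}$$

**Lemma 2.1.** *Every run has the following properties.*

*(a) The sequences $\operatorname{osc}x^k$, $\operatorname{osc}y^k$, $g^k$ and $f(y^k)$ are bounded.*

*(b) For $k\ge1$, $\ \operatorname{osc}d^{k+1}\le\sigma_k\le\operatorname{osc}(y^k-y^{k-1})$.*

*(c) $X^k$ converges if and only if $g^k\to0$. In that case $X^k\to X^\star$ and $\sigma_k\to0$.*

*Proof.* Since $M>0$, the values of (2.7) have bounded oscillation. The functions $f$ and $g$ are invariant under the addition of constants. This gives (a).

For (b), let $b=-\log u^k$. Each $e^{b_i}=(Me^{y^k})_i/(Me^{y^{k-1}})_i$ is a weighted average of the entries of $e^{y^k-y^{k-1}}$. Each $1/v^k_j$ is a weighted average of the entries of $u^k$, so $d^{k+1}_j\in[\min b,\max b]$. Now use $\sigma_k=\max_{i,j}|d^{k+1}_j-b_i|$.

If $g^k\to0$, then by (a) and (2.5) every cluster point of $Y^k$ is a feasible scaling of $M$. Thus $Y^k$ and $X^k$ tend to $X^\star$. Conversely, a limit of $X^k$ is positive by (a), so $\sigma_k\to0$. Then (b) gives $\operatorname{osc}g^k\to0$, and $\mathbb Ee^{g^k}=1$ gives $g^k\to0$. $\square$

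## 3 The Construction of Almost Feasible Counterexamples for (BDRS-MS)

Regard column $j$ as a particle on a line, with mass $c_j$, position $x_j^k$ and velocity $d_j^k$. In (2.6), the force is evaluated at an extrapolated position, which acts like the Hessian-driven friction of [1]. By (2.8), however, momentum is not conserved. A vibrating group of particles pushes itself in the positive direction.

We join columns 1 and 2 by a weak spring and let the pair travel between two distant walls carried by the other columns. A rebound from the lower wall converts a little speed into vibration. On the way up, friction removes the vibration, while (2.8) accelerates the pair. The gain exceeds the loss when the speed is above $\sigma^\star$. The upper wall serves as a brake. A slow time scale created by a small mass also appears, with a different matrix, in the $3\times4$ example of [5].

Fix $c$ and $\sigma>\sigma^\star=\sigma^\star(c)$. The parameters are depths $h_\pm\in(0,\bar c\sigma^2/2]$, strengths $\gamma_\pm\in(0,1/4]$, and a small $\delta>0$. Put $L=\delta^{-10}$. In this section, the constants in $O(\cdot)$ and $\asymp$ depend only on $c$ and $\sigma$. The symbol $o(1)$ refers to $\delta\to0$ with the other parameters fixed, uniformly over the runs and iterations considered.

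### 3.1 Constructing the matrix

Consider the following nonnegative $10\times3$ matrix and row marginal $\bar r$.

| Row | Mass $\bar r_i$ |
|---|---|
| $(e^{-L},0,1)$ | $\delta c_1$ |
| $(0,e^{-L},1)$ | $\delta c_2$ |
| $(e^{-L-h_+/\delta},0,1)$ | $\delta\gamma_+c_1$ |
| $(1,0,e^{-L})$ | $\delta c_1$ |
| $(0,1,e^{-L})$ | $\delta c_2$ |
| $(1,0,e^{-L-h_-/\delta})$ | $\delta\gamma_-c_1$ |
| $(1,1,0)$ | $\delta^2$ |
| $(1,0,0)$ | $c_1-\delta(1+\gamma_-)c_1-\delta^2/2$ |
| $(0,1,0)$ | $c_2-\delta c_2-\delta^2/2$ |
| $(0,0,1)$ | $\bar c-\delta(c_1+c_2+\gamma_+c_1)$ |

The masses sum to one and are positive for small $\delta$. Let $\ell(t)=\log(1+e^t)$ and $z_j=y_j-y_3$. For the column marginal $(c_1,c_2,\bar c)$, the function $f$ of this matrix equals

$$U(z)=\delta\sum_\pm\Big[c_1\ell(\pm z_1-L)+c_2\ell(\pm z_2-L)+\gamma_\pm c_1\ell\big(\pm z_1-L-\tfrac{h_\pm}\delta\big)\Big]+\delta^2\log\Big(2\cosh\frac{z_1-z_2}2\Big).\tag{3.1}$$

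The differences $g_j-g_3$, $j=1,2$, are

$$G_j(z)=\log\Big(1+\frac{\partial_jU}{c_j}\Big)-\log\Big(1-\frac{\partial_1U+\partial_2U}{\bar c}\Big).$$

We form a $10\times n$ matrix $\bar M$ as follows. Replace the third column by its multiples with coefficients $c_j/\bar c$, $j=3,\dots,n$. Multiply the first two columns by $e^{L+h_+/\delta}$. Then rescale the rows to have sums $\bar r$.

For a run with $v^{-1}=\mathbf 1$ and data near $(\bar M,\bar r)$, set

$$z^k_j=L+h_+/\delta+x^k_j-x^k_3\quad(j=1,2),\qquad \hat z^k=2z^k-z^{k-1}.$$

**Lemma 3.1.** *For each small $\delta$, the pair $(\bar M,\bar r)$ has a neighborhood in which every positive $(M,r)$ has the following property. As long as $\hat z^0,\dots,\hat z^k\in[-2L,2L]^2$, we have $\varepsilon_k=O(\delta)$, $|x_j^{k+1}-x_3^{k+1}|\le\delta^{20}$ for $j\ge3$, and*

$$z^{k+1}-2z^k+z^{k-1}=-G(\hat z^k)+O(\delta^{20}).\tag{3.2}$$

*Proof.* Let $\bar g$ be the function $g$ for $(\bar M,\bar r)$. The matrix $\bar M$ has no zero row or column. By continuity, we can choose the neighborhood so that $\|g(y)-\bar g(y)\|_\infty\le\delta^{20}/2$ whenever $\operatorname{osc}y\le5L$.

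By (2.7), coordinates $3,\dots,n$ of $y-\bar g(y)$ agree for every $y$. Induction from $x^{-1}=x^0=0$ therefore gives the bound on $x_j^{k+1}-x_3^{k+1}$. Thus $y^k$ is within $3\delta^{20}$ of the vector obtained by replacing $y^k_4,\dots,y^k_n$ by $y^k_3$. At that vector, $\bar g=O(\delta)$ and $\bar g_j-\bar g_3=G_j(\hat z^k)$. The claims follow because $\bar g$ is $2$-Lipschitz. $\square$

The center of the pair, its separation, and their velocities are

$$P_k=\frac{c_1z_1^k+c_2z_2^k}{c_1+c_2},\qquad R_k=z_1^k-z_2^k,\qquad V_k=P_k-P_{k-1},\qquad w_k=R_k-R_{k-1}.$$

Put $\nu=c_1c_2/(c_1+c_2)^2$. We say that the run *arrives at the wall $\pm$ with speed $V$* at iteration $k$ if

$$|\pm P_k-L+1/\delta|\le2\sigma,\qquad \pm V_k=V,\qquad|R_k|\le1,\qquad|w_k|\le\delta,\tag{3.3}$$

and the hypothesis of Lemma 3.1 has held so far.

### 3.2 A rebound converts speed into vibration

Fix one wall and write $h,\gamma$ for $h_\pm,\gamma_\pm$. In the variables $\zeta_j=\delta(\pm z_j-L)$, with time $\delta$ per iteration, the formal limit of (3.2) is

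$$\ddot\zeta_j=-F_j-\frac{c_1F_1+c_2F_2}{\bar c},\qquad F_1=1_{\{\zeta_1>0\}}+\gamma1_{\{\zeta_1>h\}},\qquad F_2=1_{\{\zeta_2>0\}}.\tag{3.4}$$

A solution is a function with Lipschitz derivative that satisfies (3.4) almost everywhere.

**Lemma 3.2.** *Let $V\in[2,\sigma]$. Equation (3.4) has a unique solution with $\zeta(0)=(-1,-1)$ and $\dot\zeta(0)=(V,V)$, and this solution depends continuously on $V$. There is $T=T(c,\sigma)$ such that $\zeta_1,\zeta_2\le-2$ from time $T$ on. The final relative speed*

$$w_\pm(V)=|\dot\zeta_1(T)-\dot\zeta_2(T)|$$

*is zero if $\bar cV^2\le2h$ and positive otherwise. At all times, $|\dot\zeta_1-\dot\zeta_2|\le2\gamma V$ and the speed of the center is at most $V$. The final speed of the center is*

$$\sqrt{V^2-\nu w_\pm(V)^2/\bar c}.\tag{3.5}$$

*Proof.* Each $\zeta_j$ is concave, is strictly concave where positive, and does become positive. It therefore crosses $0$ transversally and cannot remain at $h$. The solution is thus determined phase by phase.

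The two coordinates reach $0$ together and then have acceleration $-1/\bar c$. If $\bar cV^2\le2h$, they return together with velocity $-V$.

Otherwise they reach $h$ after a time $t_1$. Their accelerations then become $-A$ and $-A+\gamma$, where

$$A=1/\bar c+\gamma(1+c_1/\bar c)>1+\gamma.$$

The first coordinate returns to $h$ after a time $t_2$ given by

$$V=t_1/\bar c+At_2/2.\tag{3.6}$$

In particular, $t_2\le2V$. After a further time $t_1$, it reaches $0$ with velocity $-V$. During these phases $\zeta_2\ge\zeta_1$, and at their end

$$\zeta_2=\gamma t_2(t_2/2+t_1),\qquad\dot\zeta_2=-V+\gamma t_2\le-V/2.$$

Next, $\ddot\zeta_2=-1-c_2/\bar c$, and $\dot\zeta_2-\dot\zeta_1$ decreases from $\gamma t_2$ at unit rate. This phase ends when $\zeta_2=0$, after a time $t_3$. If it lasted for a time $\gamma t_2$, we would have

$$\zeta_2\le\gamma t_2\big((1+\gamma)t_2/2+t_1-V\big)<0$$

by (3.6). Hence $t_3<\gamma t_2$, and $w_\pm(V)=\gamma t_2-t_3>0$.

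Afterwards both velocities are constant and at most $-V/2$. The durations $t_1,t_2,t_3$ are bounded and continuous in $V$, and $t_2,t_3\to0$ as $\bar cV^2\downarrow2h$. This gives $T$ and the continuity statement.

Finally, let $P$ and $R$ be the center and separation of $\zeta$. Differentiation shows that

$$\tfrac12(c_1+c_2)\big(\bar c\dot P^2+\nu\dot R^2\big)+c_1(\zeta_1)_++c_2(\zeta_2)_++\gamma c_1(\zeta_1-h)_+$$

is constant. This proves the two statements about the center. $\square$

**Lemma 3.3.** *Suppose that the run arrives at the wall $\pm$ with speed $V\in[2,\sigma]$. During the next $\lceil T/\delta\rceil$ iterations, $\delta(\pm z^k_j-L)$ and $\pm(z^k_j-z^{k-1}_j)$ differ by $o(1)$ from $\zeta_j$ and $\dot\zeta_j$ at the corresponding times. The same holds for the first $\lceil T/\delta\rceil$ iterations of the run, with the solution for the wall $+$ and $\bar cV^2=2h_+$ started at its highest point.*

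*Proof.* Velocities change by $O(\delta)$ per iteration. The positions therefore stay within $O(1/\delta)$ of the wall, and Lemma 3.1 applies. The increment of $\pm(z_j^k-z_j^{k-1})$ is $\delta$ times the right side of (3.4), up to $O(\delta^2)$, with the indicators replaced by $\ell'(\pm\hat z^k_j-L)$ and $\ell'(\pm\hat z_1^k-L-h/\delta)$.

Take any sequence of such arrivals with $\delta\to0$. By the Arzelà–Ascoli theorem, the interpolated positions and velocities converge uniformly along a subsequence to some $\zeta$ and $\dot\zeta$. Since $\ell'\ge0$, each $\zeta_j$ is concave. Since $\ell'(t)\to1$ as $t\to\infty$, it is strictly concave where positive. Both coordinates take positive values, because they either start positive or move freely to $0$ with positive speed.

Thus each coordinate meets the levels $0$ and $h$ at finitely many times. At all other times, the smoothed indicators converge to those in (3.4). By dominated convergence, $\zeta$ solves (3.4). Uniqueness and continuity in $V$ complete the proof. $\square$

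### 3.3 A flight converts vibration into speed

**Lemma 3.4.** *There is $\gamma_0=\gamma_0(c,\sigma)>0$ such that the following holds for $\gamma_\pm\le\gamma_0$ and small $\delta$. A run that arrives at the wall $\pm$ with speed $V\in[2,\sigma]$ later arrives at the wall $\mp$ with speed*

$$V'=V+\frac\nu4w_\pm(V)^2\Big(\mp1-\frac{\sigma^\star}V+O(\gamma_\pm)\Big)+o(1).\tag{3.7}$$

*Between these arrivals,*

$$|V_k|+|w_k|\le V+O(\gamma_\pm)+o(1).\tag{3.8}$$

*Both conclusions also hold from the start of the run, for the wall $+$ and $\bar cV^2=2h_+$.*

*Proof.* Lemmas 3.2 and 3.3 give (3.8) during the rebound. Reindex so that the rebound ends at $k=0$, and put $w=w_\pm(V)=O(\gamma_\pm)$. Then

$$|w_0|=w+o(1),\qquad R_0=O(1/\delta),\qquad L-O(1/\delta)\le\pm z_j^0\le L-1/\delta,$$

and $\mp V_0$ equals (3.5) up to $o(1)$.

Call iteration $k$ *free* if $\|\hat z^k\|_\infty\le L-1/(2\delta)$, $|w_k|\le1/2$ and $1\le\mp V_k\le2\sigma$. Consider the maximal string of free iterations starting at $0$. It is nonempty and has length $O(L)$. In a free iteration, the wall terms of $\nabla U$ are $O(e^{-1/(2\delta)})$. Define

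$$\phi(t)=\frac{\delta^2}2\tanh\frac t2,\qquad\Gamma=\log\Big(1+\frac\phi{c_1}\Big)-\log\Big(1-\frac\phi{c_2}\Big),\qquad\Phi(t)=\int_0^t\Gamma.$$

These functions satisfy

$$0<\Gamma'=O(\delta^2),\quad|(\log\Gamma')'|\le2,\quad|\Gamma(t)|\asymp\delta^2\min\{|t|,1\},\quad\Phi(t)\asymp\delta^2\min\{t^2,|t|\}.\tag{3.9}$$

Let $\hat R_k=R_k+w_k$ and $\Gamma_k=\Gamma(\hat R_k)$. Take the difference and the weighted mean of the two equations in (3.2). The terms linear in $\phi$ cancel in the mean, and we obtain

$$w_{k+1}=w_k-\Gamma_k+O(\delta^{20}),\qquad V_{k+1}=V_k+\frac\nu2\big(1+O(\delta^2)\big)\Gamma_k^2+O(\delta^{20}).\tag{3.10}$$

We first show that the vibration dies out. Put

$$s_k=\hat R_{k+1}-\hat R_k=w_{k+1}-\Gamma_k+O(\delta^{20}),\qquad J_k=(\Gamma_{k+1}-\Gamma_k)s_k\ge0.$$

Integration by parts and (3.9) give

$$\Phi(\hat R_{k+1})-\Phi(\hat R_k)=\Gamma_{k+1}s_k-\theta_kJ_k,\qquad\theta_k=\frac{\int_0^1t\,\Gamma'(\hat R_k+ts_k)\,dt}{\int_0^1\Gamma'(\hat R_k+ts_k)\,dt}\in\Big[\frac{e^{-2|s_k|}}2,\frac{e^{2|s_k|}}2\Big].$$

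Also, $(\Gamma_{k+1}-\Gamma_k)^2=O(\delta^2)J_k$. Hence $N_k=\Phi(\hat R_k)+\frac12(w_k-\Gamma_k)^2$ satisfies

$$\begin{aligned}N_k-N_{k+1}&=\tfrac12\Gamma_k^2-\tfrac12(\Gamma_{k+1}-\Gamma_k)^2+\theta_kJ_k+O(\delta^{20})\\&=\tfrac12\Gamma_k^2+\big(\theta_k+O(\delta^2)\big)J_k+O(\delta^{20}).\end{aligned}\tag{3.11}$$

The coefficient of $J_k$ is bounded below by a positive constant. The errors sum to $O(\delta^{10})$, and $N_0=w^2/2+o(1)$. Throughout the string, and at the iteration following it, we therefore have

$$\sum_{i<k}\Gamma_i^2\le w^2+o(1),\quad|w_k|\le w+o(1),\quad\hat R_k=O(\delta^{-2}),\quad|V_k-V_0|\le w^2+o(1).$$

This proves (3.8). For small $\gamma_0$, it also shows that the two velocity conditions for a free iteration persist. Both coordinates then move away from the wall $\pm$, so the string can end only near the opposite wall.

Since $\hat R_k=o(L)$, the first $\lfloor L/(2\sigma)\rfloor$ iterations are free. Two consecutive ones satisfy $\Gamma_k^2+\Gamma_{k+1}^2=O(\delta^{10})$. By (3.9), both $\hat R_k$ and $\hat R_{k+1}$ are then $O(\delta^3)$. Consequently $w_{k+1}=O(\delta^3)$ and $N_k=O(\delta^6)$. By (3.11), the last bound persists, so from then on $w_k=O(\delta^3)$ and $R_k=O(\delta^2)$. The string thus contains the first $k$ with $\mp P_k\ge L-1/\delta$, and this iteration is an arrival.

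We now compute the thrust. Summation by parts over the flight, using (3.10), gives

$$\sum J_k=\sum\Gamma_k^2+\tfrac12\sum(\Gamma_{k+1}-\Gamma_k)^2+O(\delta^2)=\sum\Gamma_k^2+o(1).$$

Moreover, $\theta_k=\frac12+O(w)+o(1)$. Summing (3.11) yields $w^2/2=(1+O(w))\sum\Gamma_k^2+o(1)$. By (3.10),

$$V'=\sqrt{V^2-\nu w^2/\bar c}\ \mp\ \frac\nu4w^2\big(1+O(w)\big)+o(1).$$

Expanding the square root and using $\sigma^\star=2/\bar c$ proves (3.7). $\square$

### 3.4 The complete construction

Given $c$, $\sigma>\sigma^\star$ and $\varepsilon>0$, choose the data in the following order.

- (i) Put $\Delta=(\sigma-\sigma^\star)/6$, $\lambda_i=\sigma^\star+i\Delta$, $h_-=\bar c\lambda_1^2/2$ and $h_+=\bar c\lambda_3^2/2$.
- (ii) Choose $\gamma_+\le\gamma_0$ sufficiently small.
- (iii) Choose $\gamma_-\le\gamma_+$ sufficiently small.
- (iv) Choose $\delta$ sufficiently small.
- (v) Take any positive $(M,r)$ sufficiently close to $(\bar M,\bar r)$, with $\sum_ir_i=1$.

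**Theorem 3.5.** *Let $n\ge3$, let $c$ be any positive column marginal, and let $\sigma>\sigma^\star(c)$ and $\varepsilon>0$. Steps (i)–(v) produce a nonempty open set of positive $10\times n$ matrices $M$ and row marginals $r$ for which (BDRS-MS) with $v^{-1}=\mathbf 1$ does not converge, although*

$$\varepsilon_k\le\varepsilon\quad\text{and}\quad\sigma_k\le\sigma\qquad\text{for all }k\ge0.$$

*All row and column sums of $M$ are also within a factor $e^\varepsilon$ of their targets.*

*Proof.* Choose $\gamma_+$ so that the following hold for all $\gamma_-\le\gamma_+$ and $V\in[\lambda_2,\lambda_5]$:

- The parenthesis in (3.7) is at least $(1-\sigma^\star/\lambda_2)/2$ for the wall $-$, and at most $-1$ for the wall $+$.
- The middle term of (3.7) and the term $O(\gamma_\pm)$ in (3.8) are at most $\Delta/2$ in absolute value.

By Lemma 3.2,

$$b=\frac\nu8\min\{w_+(V)^2:\lambda_3+\Delta/2\le V\le\lambda_5\}>0.$$

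Choose $\gamma_-$ so that the middle term of (3.7) is at most $b/2$ for the wall $-$. The function $w_-$ has a positive minimum on $[\lambda_2,\lambda_4]$. Hence there is $a>0$ such that, for all small $\delta$, an arrival at the wall $-$ with speed $V\in[\lambda_2,\lambda_4]$ is followed by an arrival at the wall $+$ with speed $V'$, where

$$V+a\le V'\le V+\min\{b,\Delta\}.$$

For small $\delta$, the speed $V''$ of the next arrival at the wall $-$ satisfies $V'-\Delta\le V''\le V'+\Delta/2$, and also

$$V''\ge V'-a\ \text{ if }V'\le\lambda_3,\qquad V''\le V'-b\ \text{ if }V'\ge\lambda_3+\Delta/2.$$

Distinguishing $V'\le\lambda_3$ from $V'>\lambda_3$ gives $V''\ge\lambda_2$. Distinguishing $V'<\lambda_3+\Delta/2$ from $V'\ge\lambda_3+\Delta/2$ gives $V''\le\lambda_4$.

The first arrival at the wall $-$ has speed $\lambda_3+o(1)$. By induction, the run arrives there infinitely often, always with speed in $[\lambda_2,\lambda_4]$. At these iterations, $\operatorname{osc}d^k\ge|V_k|\ge\lambda_2$. By Lemma 2.1, $X^k$ does not converge.

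Lemma 3.1 applies at every iteration, so $\varepsilon_k=O(\delta)$. For $k\ge1$, Lemma 2.1(b), (2.6) and (3.8) give

$$\sigma_k\le|V_k|+|w_k|+O(\delta)\le\lambda_5+\Delta/2+o(1)<\sigma.$$

Finally, $\bar M$ has row sums $\bar r$ and column sums $ce^{O(\delta)}$. For $(M,r)$ close to $(\bar M,\bar r)$, this gives $\sigma_0=O(\delta)$ and the assertion about $M$. $\square$

## 4 Slower Runs of (BDRS-MS) Converge

This section proves the lower bounds in (2.4). Neither depends on the conditioning of $M$. Put $\bar d^k=(\tilde d^k+\tilde d^{k+1})/2$. By (2.6),

$$\tfrac12\|\tilde d^{k+1}\|^2-\tfrac12\|\tilde d^k\|^2=-\langle g^k,\bar d^k\rangle.\tag{4.1}$$

### 4.1 A bound for all runs

The next proof uses a divergence plus a squared multiplier norm, as in the analysis of Bregman ADMM [10]. Lemley's cross-ratio theorem [5] also rests on a decreasing energy.

**Theorem 4.1.** *Every run with $\sigma_\infty<1$ converges to $X^\star$.*

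*Proof.* By Lemma 2.1(b), there is $\tau<1$ such that $\operatorname{osc}d^k\le\tau$ for all large $k$. For matrices of total mass one, write $\mathrm{KL}(A\|B)=\sum_{ij} A_{ij}\log(A_{ij}/B_{ij})$. For $k\ge1$, put

$$\mathcal E_k=\mathrm{KL}(X^\star\|X^k)+\tfrac12\|\tilde d^k\|^2\ge0.$$

The increment of the first term is $-r^\top\log u^k-\mathbb Ed^{k+1}$. The log-sum inequality, applied to each column, gives

$$r^\top\log u^k+\mathbb E[e^{g^k}d^k]=\mathrm{KL}(Y^k\|X^k)\ge\mathbb E[g^ke^{g^k}].$$

That increment is therefore at most $\mathbb E[(e^{g^k}-1)d^{k+1}]=\mathbb E[(e^{g^k}-1)(\bar d^k-g^k/2)]$.

We also have $t(e^t-1)/2\ge\varphi(t)(1+t/6)$. Indeed, six times the difference vanishes at $0$ together with its derivative, and its second derivative is $2-2(1-t)e^t\ge0$. With (4.1), we obtain

$$\mathcal E_{k+1}-\mathcal E_k\le\mathbb E\big[\varphi(g^k)(\bar d^k-g^k/6-1)\big].\tag{4.2}$$

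Let $\mu_k=-\min_j\tilde d_j^k\ge0$, so that $0\le\tilde d^k+\mu_k\le\tau$. Since $e^t\le1+2t$ on $[0,1]$,

$$\kappa_k=\log\mathbb Ee^{\tilde d^k-\tilde d^{k+1}}\le\mu_{k+1}-\mu_k+\log(1+2\mu_k)\le\mu_k+\mu_{k+1}.$$

Hence $\bar d^k-g^k/6=\frac13\tilde d^k+\frac23\tilde d^{k+1}+\frac16\kappa_k\le\tau$ entrywise. By (4.2), $\mathcal E_{k+1}-\mathcal E_k\le-(1-\tau)\kappa_k$. Thus $\kappa_k\to0$, and $g^k\to0$ by (2.8). Lemma 2.1(c) applies. $\square$

### 4.2 Small errors vary slowly

Put

$$s^k=y^{k+1}-y^k,\qquad a^k=g^k-g^{k-1},\qquad\rho^k=e^{g^k}-\mathbf 1=\nabla f(y^k)/c.$$

Then $\mathbb E\rho^k=0$, and (2.6) gives

$$s^{k-1}-s^k=g^k+a^k.\tag{4.3}$$

Fix a nonconvergent run. Suppose that, for some $0<\varepsilon\le1$ and $\tau\le6$,

$$\|g^k\|_\infty\le\varepsilon,\qquad\operatorname{osc}s^k\le\tau\qquad\text{for all }k\ge k_0-2.\tag{4.4}$$

From now on, the constants in $O(\cdot)$ are absolute, and unmarked sums range over $k_0\le k\le N$. Let $S=\sum\|g^k\|^2$. By Lemma 2.1(c), $S\to\infty$ as $N\to\infty$. By Lemma 2.1(a), the boundary terms produced below by telescoping or shifting indices are bounded independently of $N$. We take $N$ so large that they are $O(\varepsilon S)$. We will also use $\rho^k=g^k+O((g^k)^2)$ and $|\mathbb Eg^k|\le\|g^k\|^2$.

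Let $\pi_i(y)$ be the probability vector with entries proportional to $M_{ij}e^{y_j}$. The derivatives of $f$ of order at least two are $r$-weighted sums of cumulants under the $\pi_i$. For a bilinear form $H$, write $H[a]=H[a,a]$. With $\omega_{jl}=\sum_ir_i\pi_{ij}\pi_{il}$, we have

$$\nabla^2f[a,b]=\sum_{j<l}\omega_{jl}(a_j-a_l)(b_j-b_l),\tag{4.5}$$

$$|\nabla^3f[a,b,\xi]|\le(\operatorname{osc}\xi)\sqrt{\nabla^2f[a]\,\nabla^2f[b]},\tag{4.6}$$

$$|\nabla^4f[a,a,a,a]|\le\sum_{j<l}\omega_{jl}(a_j-a_l)^4.\tag{4.7}$$

Inequality (4.6) follows from Cauchy–Schwarz. It is a generalized self-concordance bound of the type used in [2]. For (4.7), let $m_2,m_4$ be the central moments of $a$ under $\pi_i$. The fourth cumulant is $m_4-3m_2^2$, whereas $\sum_{j<l}\pi_{ij}\pi_{il}(a_j-a_l)^4=m_4+3m_2^2$.

Put $H_k=\nabla^2f(y^k)$. Bounding variances by second moments gives

$$0\le H_k[a]\le\mathbb E[e^{g^k}a^2]\le e^\varepsilon\|a\|^2.\tag{4.8}$$

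For every vector $\xi$,

$$\langle\rho^{k+1}-\rho^k,\xi\rangle=\int_0^1\nabla^2f(y^k+ts^k)[s^k,\xi]\,dt.\tag{4.9}$$

Let $D_k\ge0$ be the value of (4.9) for $\xi=s^k$. Summation by parts and (4.3) give

$$\sum D_k=\sum\langle g^k,g^k+a^k\rangle+O(\varepsilon S)=O(S).\tag{4.10}$$

The next lemma uses the linearized recurrence for the errors. Such a recurrence is also used in [4], with data-dependent contraction constants.

**Lemma 4.2.** *Under (4.4), $\sum\|a^k\|^2=O(\sqrt\varepsilon S)$. Moreover, if $\|b^k\|_\infty=O(1)$ and $\|b^{k+1}-b^k\|_\infty=O(\varepsilon)$, then*

$$\sum\mathbb E[b^kg^ka^k]=O(\sqrt\varepsilon S).\tag{4.11}$$

*Proof.* By (4.6) with $\xi=s^k$, the Hessians on the segment $[y^k,y^{k+1}]$ are comparable within a factor $e^6$. In particular, their values on $s^k$ are $O(D_k)$. Using (4.6) again, we can replace the Hessian in (4.9) by $H_k$ or $H_{k+1}$ at a cost of $O(\|\xi\|_\infty D_k)$. Thus, for any vectors with $\|\xi^k\|_\infty=O(\varepsilon)$,

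$$\begin{aligned}\sum\langle a^{k+1},\xi^k\rangle&=\sum H_k[s^k,\xi^k]+O(\varepsilon S),\\ \sum\langle a^k,\xi^k\rangle&=\sum H_k[s^{k-1},\xi^k]+O(\varepsilon S).\end{aligned}\tag{4.12}$$

Subtract these identities, use (4.3), and take $\xi^k=2a^{k+1}$. This shows that the following two expressions have total sum $O(\varepsilon S)$:

$$\begin{aligned}2\langle a^{k+1}-a^k,a^{k+1}\rangle&=\|a^{k+1}\|^2-\|a^k\|^2+\|a^{k+1}-a^k\|^2,\\2H_k[g^k+a^k,a^{k+1}]&=H_k[g^{k+1}]-H_k[g^k]+H_k[a^k]-H_k[a^{k+1}-a^k].\end{aligned}$$

By (4.6) and (4.8), $(H_{k+1}-H_k)[g^{k+1}]=O(\varepsilon\sqrt{D_k}\,\|g^{k+1}\|)$. Hence $\sum(H_k[g^{k+1}]-H_k[g^k])$ telescopes up to $O(\varepsilon S)$. We conclude that

$$\sum H_k[a^k]=\sum\big(H_k[a^{k+1}-a^k]-\|a^{k+1}-a^k\|^2\big)+O(\varepsilon S)\le O(\varepsilon S),$$

where the last step uses (4.8). Now take $\xi^k=a^k$ in the second line of (4.12). By Cauchy–Schwarz and (4.10),

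$$\sum\|a^k\|^2\le\Big(\sum H_k[s^{k-1}]\Big)^{1/2}\Big(\sum H_k[a^k]\Big)^{1/2}+O(\varepsilon S)=O(\sqrt\varepsilon S).$$

Finally, (4.11) follows from $2g^ka^k=(g^k)^2-(g^{k-1})^2+(a^k)^2$ and summation by parts. $\square$

### 4.3 The sharp bound

**Theorem 4.3.** *There is an absolute constant $C_0$ such that every nonconvergent run of (BDRS-MS) with $n\ge3$ satisfies*

$$\sigma_\infty\ge\frac2{1-c_1-\min\{c_2,2/5\}}-C_0\sqrt{\varepsilon_\infty}.\tag{4.13}$$

*Proof.* Put $\hat c_2=\min\{c_2,2/5\}$ and $\sigma^\circ=2/(1-c_1-\hat c_2)$. Since $c_1+c_2\le2/3$, we have $\sigma^\circ\le6$. Take $\varepsilon>\varepsilon_\infty$ and $\tau=\sigma_\infty+3\varepsilon$. It suffices to prove $\sigma^\circ-\sigma_\infty\le O(\sqrt\varepsilon)$. This is immediate if $\varepsilon>1$ or $\tau>\sigma^\circ$. Otherwise (4.4) holds for some $k_0$, by (2.6) and Lemma 2.1(b).

Let $\Lambda_k(t)=f(y^k+ts^k)$. The Euler–Maclaurin formula reads

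$$\Lambda_k(1)-\Lambda_k(0)=\frac{\Lambda_k'(0)+\Lambda_k'(1)}2-\frac{\Lambda_k''(1)-\Lambda_k''(0)}{12}+\int_0^1\beta(t)\Lambda_k^{(4)}(t)\,dt,\tag{4.14}$$

where $\beta(t)=-t(t-\frac12)(t-1)/6$ and $|\beta|\le\sqrt3/216<1/120$. We sum over $k$. The left side telescopes to $O(\varepsilon S)$.

*The second derivatives.* By (4.3) and (4.12),

$$\begin{aligned}\sum\big(\Lambda_k''(1)-\Lambda_k''(0)\big)&=\sum H_k[s^{k-1}+s^k,\ g^k+a^k]+O(\varepsilon S)\\&=\sum\langle g^{k+1}-g^{k-1},\ 2g^k-g^{k-1}\rangle+O(\varepsilon S)\\&=\tfrac12\sum\|g^{k+1}-g^{k-1}\|^2+O(\varepsilon S).\end{aligned}$$

By Lemma 4.2, this is $O(\sqrt\varepsilon S)$.

*The first derivatives.* Put

$$\bar s^k=\tfrac12(\tilde s^{k-1}+\tilde s^k)=\bar d^k-\tfrac12(\tilde g^{k-1}+\tilde g^k).$$

Then $\|\bar s^k\|_\infty\le6$ and $\|\bar s^{k+1}-\bar s^k\|_\infty=O(\varepsilon)$. Up to boundary terms, the first terms on the right of (4.14) sum to $\sum\langle\rho^k,\bar s^k\rangle$. By (4.1) and (4.11), $\sum\langle g^k,\bar s^k\rangle=-S+O(\sqrt\varepsilon S)$. Expanding $\rho^k=g^k+(\frac12+O(\varepsilon))(g^k)^2$ gives

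$$\sum\langle\rho^k,\bar s^k\rangle=\sum\mathbb E\big[(g^k)^2(\tfrac12\bar s^k-1)\big]+O(\sqrt\varepsilon S).\tag{4.15}$$

The two terms in the parenthesis are the thrust and the friction of Section 3.

To distribute them over pairs of columns, let $\psi(t)=t^2/4-t$. By (4.3),

$$\psi(\tilde s^{k-1})-\psi(\tilde s^k)=(\tilde g^k+\tilde a^k)(\tfrac12\bar s^k-1).$$

Summation by parts therefore gives

$$\sum\langle\rho^{k+1}-\rho^k,\psi(\tilde s^k)\rangle=\sum\mathbb E\big[g^k(g^k+a^k)(\tfrac12\bar s^k-1)\big]+O(\varepsilon S).$$

By (4.11), this agrees with (4.15) up to $O(\sqrt\varepsilon S)$. Substituting into the sum of (4.14) and using (4.9), we obtain

$$\sum\int_0^1\Big(\nabla^2f(y^k+ts^k)[s^k,\psi(\tilde s^k)]+\beta(t)\Lambda_k^{(4)}(t)\Big)dt=O(\sqrt\varepsilon S).\tag{4.16}$$

*The integrand.* Write $s=s^k$ and $\Delta_{jl}=|s_j-s_l|\le6$. By (4.5), (4.7) and $\Delta_{jl}^2/120\le\Delta_{jl}/20$, the integrand is at most

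$$\sum_{j<l}\omega_{jl}\Delta_{jl}^2\Big(\frac{\tilde s_j+\tilde s_l}4+\frac{\Delta_{jl}}{20}-1\Big).\tag{4.17}$$

Shift $s$ so that its minimum is $0$, and label a pair of distinct indices so that $\tau\ge s_j\ge s_l\ge0$. Then

$$\mathbb Es\ge(c_j+c_l)s_l+c_j\Delta_{jl}\ge(c_1+\hat c_2)s_l+c_1\Delta_{jl}=(c_1+\hat c_2)s_j-\hat c_2\Delta_{jl}.$$

It follows that

$$\tilde s_j+\tilde s_l\le2(1-c_1-\hat c_2)s_j-(1-2\hat c_2)\Delta_{jl}\le\frac{4\tau}{\sigma^\circ}-\frac{\Delta_{jl}}5.$$

Thus (4.17) is at most $(\tau/\sigma^\circ-1)\Lambda_k''(t)$, and (4.16) yields

$$\Big(1-\frac\tau{\sigma^\circ}\Big)\sum D_k\le O(\sqrt\varepsilon S).$$

By (4.10) and (4.11), $\sum D_k=S+O(\sqrt\varepsilon S)$. Hence $1-\tau/\sigma^\circ=O(\sqrt\varepsilon)$, as required. $\square$

Theorems 3.5, 4.1 and 4.3 together prove (2.4).

## 5 Counterexamples for Doubly Stochastic Scaling and (BDRS-OT)

The threshold over all marginals is $2$, and square matrices with uniform marginals already approach it.

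**Corollary 5.1.** *Every run of (BDRS-MS) with $\sigma_\infty+C_0\sqrt{\varepsilon_\infty}\le2$ converges. For every $\sigma>2$ and $\varepsilon>0$, there is a positive square matrix for which the run with uniform $r,c$ and $v^{-1}=\mathbf 1$ does not converge, although $\varepsilon_k\le\varepsilon$ and $\sigma_k\le\sigma$ for all $k$.*

*Proof.* The first claim follows because the fraction in (4.13) exceeds $2$.

For the second, take $c=\mathbf 1/n$ with $2n/(n-2)<\sigma$. The open set in Theorem 3.5 contains a pair $(M,r)$ with $r$ rational. Choose $N$ so that all $Nr_i$ and $Nc_j$ are integers. Replace each entry $M_{ij}$ by a constant $Nr_i\times Nc_j$ block with sum $M_{ij}$, as in the splitting argument of [5, Lemma 4.5].

For the resulting $N\times N$ matrix and uniform marginals, induction in (2.1) shows that the multipliers are the original ones with entries repeated. The iterates are obtained from the original ones by the same block replacement. Hence $\varepsilon_k$ and $\sigma_k$ are unchanged, and the iterates do not converge. $\square$

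The block lifting of [7, Section 5] transfers the examples to optimal transport.

**Corollary 5.2.** *For every $\varepsilon>0$, there are a $20\times6$ instance of (1.1) with a nonadditive $0$–$1$ cost and a positive initial matrix with the following property. For every $\eta>0$, (BDRS-OT) with $v^{-1}=\mathbf 1$ does not converge, although all row and column sums of all $X^k$ and $Y^k$ are within a factor $e^\varepsilon$ of their targets.*

*Proof.* Take a run $(X^k,Y^k,v^k)$ from Theorem 3.5 with $n=3$. Let $\otimes$ be the Kronecker product, and put

$$\hat C=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf 1\mathbf 1^\top,\qquad B_k=\frac1{2(1+e^{-k/\eta})}\begin{pmatrix}1&e^{-k/\eta}\\e^{-k/\eta}&1\end{pmatrix}.$$

Use the marginals $\hat r=\frac12(r,r)$ and $\hat c=\frac12(c,c)$, and the initial matrix $\hat X^0=B_0\otimes M$. These data do not depend on $\eta$.

Suppose that $\hat X^k=B_k\otimes X^k$ and $\hat v^{k-1}=(v^{k-1},v^{k-1})$. Then the matrix $A^k$ in (1.2) is a scalar multiple of $B_{k+1}\otimes X^k$, and the row update absorbs the scalar. All row and column sums of $B_{k+1}$ are $1/2$. Therefore

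$$\hat Y^k=B_{k+1}\otimes Y^k,\qquad\hat v^k=(v^k,v^k),\qquad\hat X^{k+1}=B_{k+1}\otimes X^{k+1}.$$

By induction, the relative marginal errors are those of the original run. The four blocks of $\hat X^k$ sum to $X^k$, so $\hat X^k$ does not converge. $\square$

## 6 Conclusions

No matrix-independent bound on the relative marginal errors guarantees convergence of BDRS, even if it holds at every iteration. When the errors are small, convergence is guaranteed below a sharp speed. For $n\ge4$, and for $n=3$ with $c_2\le2/5$, that speed is $2/(1-c_1-c_2)$. It is the speed at which the thrust of the two lightest columns balances their friction. Together with Lemley's two-column theorem [5], Theorem 3.5 also shows that a column marginal admits a counterexample exactly when it has at least three entries.

Our matrices have very large cross-ratios, so they do not narrow the cross-ratio gap left in [5, 7]. Two questions about the speed also remain. For $n=3$ and $c_2>2/5$, our upper and lower bounds differ. Without a restriction on the errors, Theorem 4.1 and Corollary 5.1 place the infimum of the speeds of all nonconvergent runs in $[1,2]$, and we do not know whether it equals $2$.

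## AI Usage Disclosure

The results and the text were produced by an AI system. The proofs have not been machine-checked.
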